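# On the Number of Non-Redundant Tests in Conditional-Independence-Based Discovery of Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A held-out conditional independence test adds little evidence for a learned graph if its outcome already follows from other tests. We ask how many tests on $n$ variables can be free of such implications. The answer is asymptotically $(n/4)^2\,2^n$ under the semi-Graphoid axioms and $(n/4)\,2^n$ under the Graphoid axioms. For distributions with finite multi-information it is asymptotically $2^n$, and strictly positive discrete distributions attain this. The axioms therefore overcount the available evidence by an unbounded factor. For arbitrary real-valued variables, however, the answer rises again to order $n2^n$. We also determine, up to constants, how many errors in a learned spanning tree can be corrected by tests without mutual implications.

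## 1 INTRODUCTION

Algorithms that learn a graphical model from conditional independence (CI) tests leave most tests unused. Faller and Janzing (2026) propose to spend these on detecting and correcting errors. They argue that a test is suitable if its outcome follows from the graph, and unsuitable if it follows from earlier outcomes by the laws of probability. Since the latter is hard to check, they use the Graphoid axioms as a proxy.

In their discussion, correct predictions count as evidence only if they reflect "independent degrees of freedom" of the distribution. They also suggest correcting errors with a set of tests that have no implications among them. How large can such a set be, and does the proxy get its size right?

**Example 1 (one conditioning variable).** To correct errors in spanning trees, Faller and Janzing use all tests with a single conditioning variable. The semi-Graphoid axioms put no constraint on these tests. For discrete variables, however, the chain rule gives
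$$I(X{:}Y|Z)+I(X{:}Z|W)+I(X{:}W|Y)=I(X{:}Z|Y)+I(X{:}W|Z)+I(X{:}Y|W).$$
So the three independences on the left imply the three on the right (Studený, 1992). We will see that, asymptotically, two thirds of these tests must be discarded to remove all implications.

**Contributions.**

- We determine the largest number of mutually non-redundant tests exactly for semi-Graphoids. We determine it asymptotically for Graphoids, for positive discrete distributions and for distributions with finite multi-information.
- We show that for unrestricted distributions it is larger than for discrete ones by a factor of order $n$. Hence almost no independence model of real-valued variables has a discrete representation.
- We show that almost all tests accepted by the Graphoid proxy can be redundant for discrete distributions.
- We find the order of the number of errors that non-redundant tests can correct in spanning trees.

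## 2 DEGREES OF FREEDOM OF CIs

**Notation.** Let $V$ be a set of $n\ge3$ nodes, with a random variable $X_v$ at node $v$. Juxtaposition denotes union, so $aC=\{a\}\cup C$. A *test* $(a,b|C)$ consists of an unordered pair of distinct nodes and a set $C\subseteq V\setminus ab$. Its *support* is $abC$ and its *order* is $|C|$. It *holds* in an independence model if $a\perp b\mid C$, and otherwise it *fails*. There are $N=\binom n2 2^{n-2}$ tests.

A *semi-Graphoid* is a symmetric independence model in which, for disjoint sets, $A\perp BD\mid C$ is equivalent to the conjunction of $A\perp B\mid C$ and $A\perp D\mid BC$. It is a *Graphoid* if it also satisfies intersection: $A\perp B\mid CD$ and $A\perp D\mid BC$ imply $A\perp BD\mid C$. The *multi-information* of a distribution is its Kullback–Leibler divergence from the product of its marginals. We compare five classes of models:

- $\mathsf{SG}$, the semi-Graphoids;
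- $\mathsf{GA}$, the Graphoids;
- $\mathsf P$, the models of arbitrary distributions;
- $\mathsf P_{\rm fin}$, the models of distributions with finite multi-information;
- $\mathsf P_+$, the models of strictly positive distributions on finite state spaces.

The class $\mathsf P_{\rm fin}$ covers regular Gaussians and all distributions with finite support, in particular all empirical distributions. "Discrete" will always mean finite support. We have $\mathsf P_+\subseteq\mathsf P_{\rm fin}\subseteq\mathsf P\subseteq\mathsf{SG}$ and $\mathsf P_+\subseteq\mathsf{GA}\subseteq\mathsf{SG}$.

### 2.1 Free sets of tests

A *CI-statement* is a test together with an outcome. It is *redundant* for a class $\mathcal M$, given a list $L$ of CI-statements, if it is true in every model of $\mathcal M$ that agrees with $L$. For $\mathsf{GA}$, $\mathsf P$ and a class of graphs, this is the GA-, P- and GM-redundancy of Faller and Janzing. They call a statement *PGM-redundant* if it is GM- but not GA-redundant, and these are the statements they recommend testing.

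**Definition 1 (free set).** A set $F$ of tests is *free* for $\mathcal M$ if each of the $2^{|F|}$ patterns of outcomes occurs in some model of $\mathcal M$. The number of *degrees of freedom* $\operatorname{df}(\mathcal M)$ is the largest size of a free set.

Equivalently, no outcome in $F$ is ever redundant given the other outcomes in $F$. The number $\operatorname{df}(\mathcal M)$ is the VC dimension of $\mathcal M$.

**Theorem 1 (degrees of freedom).** As $n\to\infty$:

1. $\operatorname{df}(\mathsf{SG})=N/2$, for every $n\ge 3$.
2. $(1-o(1))\,n2^{n-2}\le\operatorname{df}(\mathsf{GA})\le n2^{n-2}$.
3. $(\tfrac18-o(1))\,n2^{n-2}\le\operatorname{df}(\mathsf P)\le n2^{n-2}$.
4. $(1-O(1/\log n))\,2^n\le\operatorname{df}(\mathsf P_+)\le\operatorname{df}(\mathsf P_{\rm fin})\le2^n-n-1$.

Proofs are collected in Appendix A. Positive distributions are the standard setting for the Graphoid axioms, yet there the axioms overestimate the degrees of freedom by the factor $(1+o(1))\,n/4$.

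The upper bounds also apply when tests are conducted one after another. Call a sequence of tests *irredundant* if none of its independences is redundant given the earlier ones. Every ordering of a free set is irredundant.

**Proposition 1 (irredundant sequences).**

1. For $\mathsf P_{\rm fin}$, an irredundant sequence of tests of order at most $k$ has length at most $\sum_{j=2}^{k+2}\binom nj$.
2. For $\mathsf{GA}$ and for $\mathsf P$, an irredundant sequence has length at most $n(2^{n-1}-1)/2$.

Part 1 is the standard dimension count behind imsets (Studený, 2005). Part 2 holds because the tests involving a fixed node must form a forest in a hypercube.

### 2.2 Constructions

To match part 1 we need a test on almost every support. For each of these tests we then need a distribution that violates it and no other chosen test.

**Proposition 2 (positive distributions).** Let $B_1,\dots,B_q\subseteq V$ be disjoint blocks of size $m\ge3$. For each $S\subseteq V$, look for the first block that contains at most two elements of $S$. If it exists and contains exactly two, say $a$ and $b$, select the test $(a,b|S\setminus ab)$. The selected tests are free for $\mathsf P_+$.

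A random subset of a large block that has at most two elements almost always has exactly two. So with enough blocks, almost every $S$ contributes a test.

The dimension count subtracts multi-informations, so it says nothing when these are infinite. The next result shows that its conclusion is then false.

**Proposition 3 (real-valued variables).** Partition $V=\{1,\dots,n\}$ into $A$ and $B$, and fix a residue $r$ modulo $n$. Let $\mathcal C$ consist of the sets $C$ of even size that meet both $A$ and $B$ and satisfy $\sum_{v\in C}v\equiv r \pmod n$. Then
$$\{(a,b|C):\ C\in\mathcal C,\ a\in A\setminus C,\ b\in B\setminus C\}$$
is free for $\mathsf P$, and real-valued variables suffice.

The proof starts with one shared bit that violates a chosen test. Whenever another test is violated, we give the responsible bit to its conditioning set. This creates new violations, and the process may go on forever. We show that the original violation survives in the limit.

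**Corollary 1 (counting models).** Identify each model with its pattern of test outcomes.

1. The fraction of models in $\mathsf P$ that belong to $\mathsf P_{\rm fin}$ is at most $2^{-(1-o(1))n2^{n-5}}$.
2. The number of Graphoids is $2^{\Theta(n2^n\log n)}$, and so is the number of gaussoids (singleton-transitive compositional Graphoids).

## 3 ERROR DETECTION AND CORRECTION

### 3.1 Error detection

One might hope that a statement which escapes the Graphoid axioms is only occasionally redundant. This fails even for the empty graph.

**Corollary 2 (overcounted evidence).** Let $L$ consist of all pairwise marginal independences, and consider either DAGs or undirected graphs. There are $(1-o(1))n2^{n-2}$ further independences, each of which is PGM-redundant given $L$ and all the others. In whichever order they are tested, all but a fraction of at most $(4+o(1))/n$ of them are redundant for $\mathsf P_{\rm fin}$ given their predecessors.

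### 3.2 Error correction

For a set $F$ of tests, let $d(F)$ be the least number of tests in $F$ on which two distinct spanning trees on $V$ disagree. Choosing the tree closest to the observed outcomes corrects any $\lfloor(d(F)-1)/2\rfloor$ errors.

Faller and Janzing (2026, Proposition 3) show that the $3\binom n3$ tests of order one have distance at least $n-1$. Their Lemma 1 justifies this choice by the absence of Graphoid constraints. That lemma is valid for the semi-Graphoid axioms, which they do not distinguish from the full set. With intersection, the tests $(x,y|z)$, $(x,z|y)$ and $(x,w|y)$ imply $(x,y|w)$. Nevertheless, a linear distance is possible with a set that is free.

**Proposition 4 (order one).** A set of order-one tests that is free for $\mathsf P_{\rm fin}$ has at most $\binom n3+\binom n2$ elements. Every choice of one test per three-element support is free for $\mathsf P_+$, and some such choice has $d(F)\ge(1/27-o(1))\,n$.

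The set of all tests has distance at least $2^{n-3}$. The following result shows how much of this remains once redundancy is removed.

**Theorem 2 (free codes for trees).**
$$\Big(\frac13-o(1)\Big)\frac{2^n}{n^2}\ \le\ \max\{d(F):F\text{ free for }\mathsf P_{\rm fin}\}\ \le\ \frac{4\cdot2^n}{n(n-1)}.$$

## 4 RELATED WORK

The notions of redundancy and the view of trees as codes are due to Faller and Janzing (2026). Harviainen et al. (2026) study learning with a bounded number of wrong tests, without requiring the tests to be non-redundant. Janzing (2018) studies the VC dimension of the CI-statements entailed by DAGs and bounds it by $\binom n2+n\log_2n$. We are not aware of an earlier determination of this quantity for the classes in Theorem 1.

The closest results count models. Studený (2005) shows that the number of discrete models is doubly exponential. Loho et al. (2025) construct $2^{2^{n-2}}$ extreme submodular functions, but these need not come from distributions. Boege and Kahle (2020, Theorem 3.12) place the logarithm of the number of gaussoids between $\Omega(n2^n)$ and $O(n^22^n)$, and Corollary 1 closes this gap. Their construction also gives free sets of size $\Omega(n2^n)$ for Graphoids. Like them, we use sets of statements to which no axiom applies.

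CI-implication for discrete variables is undecidable (Kühne and Yashfe, 2022; Li, 2023), so we prove freeness by constructing distributions. We borrow several tools: product distributions (Geiger and Pearl, 1993), Markov boundaries (Pearl, 1988), additive and threshold secret sharing (Shamir, 1979), and the codes of Graham and Sloane (1980). The repair process behind Proposition 3 is a linear version of the chase from database theory (Beeri and Vardi, 1984). In that field, finite and unrestricted implication are known to differ (see Herrmann, 1995).

## 5 DISCUSSION AND LIMITATIONS

Of the roughly $n^22^n/8$ tests on $n$ discrete variables, about $2^n$ can serve as logically separate pieces of evidence. The Graphoid axioms admit about $n/4$ times as many. Their count has the right order for unrestricted distributions, but only because of distributions with infinite multi-information. The class of distributions is therefore an essential part of the definition of P-redundancy.

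We have not determined the leading constant of $\operatorname{df}(\mathsf P)$, where our bounds differ by a factor of eight. Our discrete constructions use state spaces that grow with $n$, so fixed alphabets may allow fewer degrees of freedom. Finally, freeness excludes logical implications between outcomes. It does not make the sampling errors of the tests stochastically independent.

## References

Beeri, C. and Vardi, M. Y. (1984). A proof procedure for data dependencies. *Journal of the ACM*, 31(4).

Boege, T. and Kahle, T. (2020). Construction methods for gaussoids. *Kybernetika*, 56(6). arXiv:1902.11260.

Faller, P. M. and Janzing, D. (2026). On different notions of redundancy in conditional-independence-based discovery of graphical models. *AISTATS*. arXiv:2502.08531.

Geiger, D. and Pearl, J. (1993). Logical and algorithmic properties of conditional independence and graphical models. *Annals of Statistics*, 21(4).

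Graham, R. L. and Sloane, N. J. A. (1980). Lower bounds for constant weight codes. *IEEE Transactions on Information Theory*, 26(1).

Harviainen, J., Parviainen, P. and Sharma, V. S. (2026). Learning Bayesian and Markov networks with an unreliable oracle. arXiv:2603.09563.

Herrmann, C. (1995). On the undecidability of implications between embedded multivalued database dependencies. *Information and Computation*, 122(2).

Janzing, D. (2018). Merging joint distributions via causal model classes with low VC dimension. arXiv:1804.03206.

Kühne, L. and Yashfe, G. (2022). On entropic and almost multilinear representability of matroids. arXiv:2206.03465.

Li, C. T. (2023). Undecidability of network coding, conditional information inequalities, and conditional independence implication. *IEEE Transactions on Information Theory*, 69(6).

Loho, G., Padrol, A. and Poullot, G. (2025). Many rays of the submodular cone. arXiv:2510.03177.

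Pearl, J. (1988). *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann.

Shamir, A. (1979). How to share a secret. *Communications of the ACM*, 22(11).

Studený, M. (1992). Conditional independence relations have no finite complete characterization. *Transactions of the 11th Prague Conference*, vol. B.

Studený, M. (2005). *Probabilistic Conditional Independence Structures*. Springer.

## A OMITTED PROOFS

A *witness* for $t\in F$ is a distribution in which $t$ fails and all other tests of $F$ hold.

**Lemma 1 (witnesses).** If every $t\in F$ has a real-valued witness, then $F$ is free for $\mathsf P$. If the witnesses are discrete, or discrete and strictly positive, then $F$ is free for $\mathsf P_{\rm fin}$ or $\mathsf P_+$, respectively.

*Proof.* Given $F_0\subseteq F$, take independent witnesses for the tests in $F_0$, and let each node hold the tuple of its variables. The conditional law of $(X_a,X_b)$ given $X_C$ is the product of the conditional laws in the components. So a test holds exactly if it holds in every component, and the failing tests of $F$ are those in $F_0$. Products preserve finiteness and positivity. ∎

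### A.1 Upper bounds

*Proof of Proposition 1.* For part 1, let $\mu(S)$ be the multi-information of $X_S$. If $\mu(V)<\infty$, then all $\mu(S)$ are finite, $\mu(S)=0$ for $|S|\le1$, and $(a,b|C)$ holds if and only if
$$\mu(abC)+\mu(C)-\mu(aC)-\mu(bC)=0$$
(Studený, 2005, Corollary 2.2). A test of order at most $k$ is thus a linear form in the coordinates $\mu(S)$ with $2\le|S|\le k+2$. A form in the span of earlier ones vanishes whenever they do. So the forms of an irredundant sequence are linearly independent.

For part 2, fix a model and a node $a$. We claim that there is a labelling $\varphi$ of the subsets of $V\setminus a$ such that
$$(a,b|C)\text{ holds}\iff\varphi(C)=\varphi(bC).\tag{1}$$
For a distribution, let $\varphi(C)$ be the map that sends each event $H\in\sigma(X_a)$ to the almost-sure class of $\Pr(H\mid X_C)$. Then (1) is the usual characterisation of conditional independence.

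For a Graphoid, call $D\subseteq C$ a *blanket in* $C$ if $D=C$ or $a\perp C\setminus D\mid D$. For $D\subseteq C'\subseteq C$, the semi-Graphoid axiom says that $D$ is a blanket in $C$ if and only if $D$ is a blanket in $C'$ and $C'$ is a blanket in $C$. If $D_1,D_2$ are blankets in $C$, they are therefore blankets in $D_1\cup D_2$. By intersection, $D_1\cap D_2$ is a blanket in $D_1\cup D_2$, and hence in $C$. So there is a smallest blanket in $C$, which we take as $\varphi(C)$.

If $(a,b|C)$ holds, then $C$ is a blanket in $bC$. The blankets in $C$ are then exactly the blankets in $bC$ that lie in $C$, so $\varphi(C)=\varphi(bC)$. Conversely, $\varphi(bC)\subseteq C$ makes $C$ a blanket in $bC$. This proves (1).

Now view each test $(a,b|C)$ of an irredundant sequence as an edge between $C$ and $bC$. If these edges contained a cycle, then by (1) the latest test on the cycle would follow from the others in every model. So they form a forest on $2^{n-1}$ vertices, and at most $2^{n-1}-1$ tests have $a$ in their pair. Summing over $a$ counts every test twice. ∎

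This gives the upper bounds in parts 2–4 of Theorem 1.

### A.2 Semi-Graphoids and Graphoids

Consider pairs of tests of the two forms
$$\text{(C)}\quad(a,b|C),\ (a,c|bC),\qquad\qquad\text{(I)}\quad(a,b|cC),\ (a,c|bC).$$
Read a set of tests as a symmetric independence model with no further triplets. If it contains no pair (C), no non-trivial instance of the semi-Graphoid axiom applies, so it is a semi-Graphoid. If it contains no pair (I) either, it is a Graphoid. Both conditions pass to subsets, so they imply freeness for $\mathsf{SG}$ and $\mathsf{GA}$, respectively.

*Proof of Theorem 1, part 1.* The $N/2$ tests of even order contain no pair (C).

For the upper bound, take three nodes and a set $C$ disjoint from them. For each pair $p$ among the three nodes, let $\ell_p$ test $p$ given $C$, and let $u_p$ test $p$ given $C$ and the third node. Call these six tests a *cube*. For $p\ne p'$, the axiom gives
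$$\ell_p\wedge u_{p'}\iff\ell_{p'}\wedge u_p.$$
Any four tests of a cube include both $\ell_p$ and $u_p$ for some $p$, and also $u_{p'}$ or $\ell_{p'}$ for some $p'\ne p$. In either case, two of them imply a third. So a free set contains at most half of each cube. Every test lies in exactly $n-2$ cubes, so a free set contains at most half of all tests. ∎

*Proof of the lower bound in Theorem 1, part 2.* Let $p=n^{-1/3}$. For each $S\subseteq V$ and $v\in S$, independently with probability $p$, declare that $v$ *rests in* $S$. Let $H_S$ be the graph on the nodes of $S$ that do not rest in $S$, with $a$ and $b$ adjacent if $a$ rests in $S\setminus b$ and $b$ rests in $S\setminus a$. Choose a maximal matching in each $H_S$, and put $(a,b|S\setminus ab)$ into $F$ for each matched pair.

There is no pair (I) in $F$, since we chose matchings. In a pair (C), the second test would require $a$ to rest in $abC$, and the first would forbid this. So $F$ is free for $\mathsf{GA}$.

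Given its vertex set, $H_S$ contains each edge independently with probability $p^2$. Put $h=\lceil4p^{-2}\ln n\rceil+1$. The probability that $H_S$ has an independent set of size $h$ is at most $(ne^{-p^2(h-1)/2})^h\le1/n$. The unmatched vertices form an independent set, so their expected number is at most $h+1$. Hence
$$\mathbb E|F|\ge\tfrac12\sum_{S\subseteq V}\big((1-p)|S|-h-1\big)=(1-o(1))\,n2^{n-2}.\qquad∎$$

### A.3 Positive distributions

In this subsection, bits take the values $\pm1$. The main tool removes all dependence among some bits once certain sets of nodes are conditioned on. Revealing the bits to those sets would achieve this, but would destroy positivity.

**Lemma 2 (switch).** Let $H$ be a finite set and $\mathcal U$ an upward closed family of non-empty subsets of $H$. Every law $P$ of bits $Y=(Y_1,\dots,Y_r)$ that is close enough to uniform can be extended by bit strings $\Lambda_v$, $v\in H$, whose lengths do not depend on $P$, such that:

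1. $\Lambda_H$ is uniform, and $\Lambda_K$ is independent of $Y$ for every $K\notin\mathcal U$;
2. $Y_1,\dots,Y_r$ are mutually independent given $\Lambda_K$, for every $K\in\mathcal U$;
3. the law of $(Y,\Lambda_H)$ tends to uniform as $P$ does.

*Proof.* We may assume $\mathcal U\neq\emptyset$, so that $H\in\mathcal U$. We work in the commutative algebra $\mathbb R[y_1,\dots,y_r]/(y_1^2,\dots,y_r^2)$ and write $y_T=\prod_{i\in T}y_i$. For a bounded random vector $\theta\in\mathbb R^r$, put
$$\Phi(\theta)=\mathbb E\prod_i(1+\theta_iy_i).$$
Since $y_i^2=0$, we have $\Phi(\theta+\theta')=\Phi(\theta)\Phi(\theta')$ for independent $\theta,\theta'$. For a vector of bits, $\Phi$ determines the law, and the bits are independent if $\Phi$ has the form $\prod_i(1+s_iy_i)$.

Let $\Phi_P$ be the value of $\Phi$ for the law $P$. As $\Phi_P-1$ is nilpotent, we can write $\log\Phi_P=\sum_{T\ne\emptyset}\kappa_Ty_T$. All $\kappa_T$ tend to $0$ as $P$ tends to uniform. For each integer $c$,
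$$\Phi_P^{\,c}=\prod_{T\neq\emptyset}(1+c\kappa_Ty_T).$$

This power is realised by a random vector, even if $c$ is negative. Independently for each $T\ne\emptyset$, draw signs $(\sigma_{T,i})_{i\in T}$ uniformly subject to their product being the sign of $c\kappa_T$, where the sign of $0$ is $+1$. Set
$$\theta_i=\sum_{T\ni i}|c\kappa_T|^{1/|T|}\sigma_{T,i}.$$
The product of these signs over a non-empty proper subset of $T$ has mean zero. So $T$ contributes the factor $1+c\kappa_Ty_T$, and $\Phi(\theta)=\Phi_P^{\,c}$. Moreover, $\theta$ is a function of a uniform bit string whose length $\ell$ depends only on $r$. For fixed $c$, it tends to $0$ uniformly as $P$ tends to uniform.

Define integers $c_U$, $U\in\mathcal U$, recursively by
$$\sum_{U\in\mathcal U,\ U\subseteq K}c_U=1\qquad\text{for all }K\in\mathcal U.\tag{2}$$
For $U\in\mathcal U$ and $v\in U$, draw independent uniform strings $Z_{U,v}$ of length $\ell$, and let $\Lambda_v=(Z_{U,v})_{U\ni v}$. Let $Z_U$ be the coordinatewise product of the $Z_{U,v}$ over $v\in U$. From $Z_U$ compute a vector $\theta^U$ with $\Phi(\theta^U)=\Phi_P^{\,c_U}$, and put $\theta=\sum_U\theta^U$. For $P$ close to uniform, all $|\theta_i|<1$. Given $\Lambda_H$, draw independent bits $Y_i$ with means $\theta_i$.

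By (2) with $K=H$, we have $\Phi(Y)=\Phi(\theta)=\Phi_P$, so $Y$ has law $P$. Given $\Lambda_K$, the strings $Z_U$ with $U\subseteq K$ are fixed, while the others are still independent and uniform. If $K\notin\mathcal U$, none is fixed, which proves 1. If $K\in\mathcal U$, put $s=\sum_{U\subseteq K}\theta^U$. The conditional value of $\Phi(Y)$ is then
$$\prod_i(1+s_iy_i)\cdot\Phi_P^{\ \sum_{U\not\subseteq K}c_U}.$$
The exponent is $1-1=0$ by (2), which proves 2. Finally, 3 holds because $\Lambda_H$ is uniform and $\theta\to0$. ∎

**Lemma 3 (selector).** Let $K_0\subseteq H$. For $P$ as above, there are bits $Y'=(Y'_1,\dots,Y'_r)$ and strings $\Lambda_v$, $v\in H$, of fixed lengths such that:

1. given $\Lambda_{K_0}$, the vector $Y'$ has law $P$ up to sign changes determined by $\Lambda_{K_0}$;
2. given $\Lambda_K$ with $K\ne K_0$, the bits of $Y'$ are mutually independent;
3. $(Y',\Lambda_K)$ is uniform if $K\not\supseteq K_0$;
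4. the law of $(Y',\Lambda_H)$ tends to uniform as $P$ does.

*Proof.* Apply Lemma 2 with $\mathcal U$ the family of proper supersets of $K_0$. Append to each $\Lambda_v$, $v\in K_0$, an independent uniform mask in $\{\pm1\}^r$. Let $Y'$ be the coordinatewise product of $Y$ and all masks. If $K\not\supseteq K_0$, some mask is unobserved, which gives 3, and hence 2 for these $K$. If $K\supseteq K_0$, all masks are observed, and 1 and 2 follow from Lemma 2. Masking is a bijection of the joint state space, so 4 holds. ∎

*Proof of Proposition 2.* We show by induction on $q$ that each selected test has a sequence of witnesses, with a fixed number of bits at each node, that tends to the uniform law. These witnesses are eventually strictly positive, so Lemma 1 applies. For $q=0$ there is nothing to show.

Let $B=B_1$ and $W=V\setminus B$. Let $F'$ be the set selected on $W$ by the blocks $B_2,\dots,B_q$. The tests selected on $V$ are of two kinds:

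- *first kind:* $(a,b|R)$ with $a,b\in B$ and $R\subseteq W$;
- *second kind:* $(u,w|DK)$ with $(u,w|D)\in F'$, $K\subseteq B$ and $|K|\ge3$.

*Witnesses for $(a,b|R_0)$.* Take two unbiased bits with correlation $\varepsilon>0$, where $\varepsilon\to0$. Apply Lemma 3 with $H=W$ and $K_0=R_0$. Give the two resulting bits to $a$ and $b$, and the strings to the nodes of $W$. The other nodes of $B$ hold nothing so far. Among the tests of the first kind, exactly $(a,b|R_0)$ fails.

Call all bits constructed so far *old*. Apply Lemma 2 to all old bits, with $H=B$ and $\mathcal U=\{K:|K|\ge3\}$, and append the new strings to the nodes of $B$. A test of the first kind involves only two new strings. These are independent of each other and jointly independent of the old bits, so its outcome is unchanged.

A test of the second kind conditions on at least three new strings, and given these the old bits are mutually independent. Its two variables $X_u$ and $X_w$ consist of old bits only, and the rest of what it conditions on consists of other old bits. So it holds.

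*Witnesses for $(u,w|DK_0)$.* Take the witnesses for $(u,w|D)\in F'$, and apply Lemma 3 to all their bits, with $H=B$ and the given $K_0$. The nodes of $W$ hold their parts of $Y'$, and the nodes of $B$ hold the strings. By property 1, the tests of the second kind with $K=K_0$ have the same outcomes as their counterparts in $F'$. By property 2, those with $K\ne K_0$ hold. Since $|K_0|\ge3$, no pair of nodes contains $K_0$, so all tests of the first kind hold by property 3.

In both cases the constructed laws tend to uniform. ∎

*Proof of the lower bound in Theorem 1, part 4.* Put $\alpha=\binom m22^{-m}$ and $\beta=\big(\binom m2+m+1\big)2^{-m}$. The fraction of sets $S$ that contribute a test in Proposition 2 is
$$\sum_{j=0}^{q-1}\alpha(1-\beta)^j=\frac\alpha\beta\big(1-(1-\beta)^q\big).$$
Choose $m=\lfloor\frac12\log_2n\rfloor$ and $q=\lfloor n/m\rfloor$. Then $\alpha/\beta=1-O(1/\log n)$. Also $\beta\ge n^{-1/2}$, so $(1-\beta)^q\le e^{-q/\sqrt n}=o(1/\log n)$. ∎

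### A.4 Real-valued variables

Call a non-empty set *one-sided* if it is contained in $A$ or in $B$. A *system* is an $\mathbb F_2$-vector space $E$ of at most countable dimension, with a subspace $G_T$ for each one-sided $T$. For $S\subseteq V$ put $E(S)=\sum_{T\subseteq S}G_T$. Then $E(S)=E(S\cap A)+E(S\cap B)$.

**Lemma 4 (realising a system).** For every system there are real-valued variables such that, for all $a\in A$, $b\in B$ and $C\subseteq V\setminus ab$,
$$(a,b|C)\text{ holds}\iff E(aC)\cap E(bC)=E(C).$$

*Proof.* Let $\omega:E\to\mathbb F_2$ be a random linear map with independent uniform values on a basis. Its values on any linearly independent family are then independent and uniform. Write $\omega_S$ for its restriction to $E(S)$.

Given $\omega$, and independently for each one-sided $T$, draw linear maps $\xi_{T,v}:G_T\to\mathbb F_2$, $v\in T$, uniformly subject to $\sum_{v\in T}\xi_{T,v}=\omega|_{G_T}$. Any proper subfamily of these *shares* is uniform and independent of $\omega$. Let $X_v=(\xi_{T,v})_{T\ni v}$. This is a countable family of bits, so it can be encoded as one real number.

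The variable $X_S$ determines $\omega_S$, and its law given $\omega$ depends only on $\omega_S$. Hence $\omega$ has the same conditional law given $X_C$ as given $\omega_C$.

The shares of $a$ with $T\subseteq aC$ are functions of $(\omega_{aC},X_C)$, and together with $X_C$ they determine $\omega_{aC}$. The same holds for $b$. No one-sided set contains both $a$ and $b$. So the remaining shares of $a$ and $b$ are mutually independent and jointly independent of $(\omega,X_C)$. Therefore $(a,b|C)$ holds if and only if $\omega_{aC}\perp\omega_{bC}\mid\omega_C$.

If $E(aC)\cap E(bC)=E(C)$, extend a basis of $E(C)$ to bases of $E(aC)$ and $E(bC)$. Their union is linearly independent, which gives this conditional independence. Otherwise, take $x$ in the intersection but outside $E(C)$. Then $\omega(x)$ is uniform given $\omega_C$, and each of $\omega_{aC}$ and $\omega_{bC}$ determines it. So the test fails. ∎

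*Proof of Proposition 3.* We first note that
$$C,K\in\mathcal C,\quad C\ne K,\quad|C|\ge|K|\quad\Longrightarrow\quad C\not\subseteq vK\text{ for all }v\in V.\tag{3}$$
Otherwise, as both sizes are even, $C$ would arise from $K$ by exchanging one element, and this changes the sum modulo $n$.

Let $F$ be the set in the statement, and fix $t=(i,j|K)\in F$ with $i\in A$ and $j\in B$. We construct a system whose realisation is a witness for $t$. Start with $E=\{0,x_0\}$. Put $G_T=E$ for $T=i(K\cap A)$ and $T=j(K\cap B)$, and $G_T=0$ otherwise. Then $x_0\in E(iK)\cap E(jK)$.

A *defect* is a test $(a,b|C)\in F\setminus\{t\}$ together with a vector $x\in E(aC)\cap E(bC)$ outside $E(C)$. To *repair* it:

- enlarge $E$ to $E'=E\oplus\langle e\rangle$ with a new vector $e$;
- add $e$ to $G_{C\cap A}$;
- add $x+e$ to $G_{C\cap B}$.

Thus $E(S)$ gains the generator $e$ if $C\cap A\subseteq S$, and the generator $x+e$ if $C\cap B\subseteq S$. In particular, $x\in E'(C)$. A space that gains at most one of the two generators keeps its intersection with $E$.

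Write $\bar E_v=E(vK)/E(K)$. We claim that repairs preserve the following properties.

- **(I1)** $E(S\cap A)\cap E(S\cap B)=0$ whenever $|S|\le|K|$.
- **(I2)** In $E/E(K)$, the sum of the $\bar E_a$, $a\in A\setminus K$, is direct. So is the sum of the $\bar E_b$, $b\in B\setminus K$.
- **(I3)** $x_0\notin E(K)$.

They hold initially. Indeed, the two spaces in (I1) are both non-zero only if $S\supseteq ijK$, only $\bar E_i$ and $\bar E_j$ are non-zero, and $E(K)=0$. Now assume that they hold, and consider a defect given by $(a,b|C)$ and $x$.

*Step 1: $|C|\ge|K|$.* Otherwise $|abC|\le|K|$, since both sizes are even. By (I1),
$$E(abC)=E(a(C\cap A))\oplus E(b(C\cap B)).$$
As $x\in E(bC)$, its first component lies in $E(C\cap A)$. As $x\in E(aC)$, its second component lies in $E(C\cap B)$. So $x\in E(C)$, a contradiction.

*Step 2: (I1) is preserved.* Let $|S|\le|K|$ and $z\in E'(S\cap A)\cap E'(S\cap B)$. Each of these two spaces gained at most one generator. If $z\in E$, it therefore lies in both old spaces, and $z=0$. If $z\notin E$, both spaces have grown, so $C\subseteq S$, and $S=C$ by Step 1. Then $z=u+e=w+x+e$ with $u\in E(C\cap A)$ and $w\in E(C\cap B)$. This gives $x=u+w\in E(C)$, a contradiction.

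*Step 3: (I2) and (I3) are preserved if $C\ne K$.* By (3) and Step 1, each of the spaces $E(K)$ and $E(vK)$ gains at most one generator. So $E'(K)\cap E=E(K)$, which gives (I3).

If $E(K)$ gains a generator, then every $E(vK)$ gains that one and no other. The natural map $E/E(K)\to E'/E'(K)$ is then an isomorphism carrying each $\bar E_v$ to $\bar E'_v$, so (I2) persists.

If $E(K)$ gains nothing, then neither $C\cap A$ nor $C\cap B$ is contained in $K$. Among the spaces $E(vK)$ with $v\in A\setminus K$, none gains $x+e$ and at most one gains $e$. Since $e\notin E$, the first sum in (I2) stays direct. The argument for $B$ is the same, with $e$ and $x+e$ exchanged.

*Step 4: (I2) and (I3) are preserved if $C=K$.* Now $E(K)$ and all $E(vK)$ gain both $e$ and $x$. The effect on $E/E(K)$ and its subspaces $\bar E_v$ is to pass to the quotient by $\{0,\bar x\}$, where $\bar x\ne0$ is the class of $x$. As $\bar x\in\bar E_a\cap\bar E_b$, we divide each direct sum in (I2) by a subspace of one summand. So both stay direct.

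The class $\bar x_0$ is non-zero and lies in $\bar E_i\cap\bar E_j$. The repaired test is not $t$, so $a\ne i$ or $b\ne j$. In either case, (I2) before the repair gives $\bar x\neq\bar x_0$. So $\bar x_0$ stays non-zero, which is (I3). This proves the claim.

We now proceed in rounds. At the start of a round, $E$ is finite, so there are finitely many defects. We go through them and repair each one that is still a defect. Take the union of the systems over all rounds.

Consider a test $(a,b|C)\in F\setminus\{t\}$. Any $x\in E(aC)\cap E(bC)$ in the union already lies in this intersection after finitely many rounds, and so lies in $E(C)$ one round later. Hence the union has no defect. It still has $x_0\in E(iK)\cap E(jK)$, and $x_0\notin E(K)$ because (I3) holds at every stage. Lemma 4 turns it into a witness for $t$, and Lemma 1 completes the proof. ∎

*Proof of the lower bound in Theorem 1, part 3.* Take $|A|=\lfloor n/2\rfloor$. For fixed $a\in A$ and $b\in B$, there are $2^{n-3}-O(2^{n/2})$ subsets of $V\setminus ab$ that have even size and meet both sides. Averaging over the $n$ residues, some $r$ yields at least
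$$\frac{|A||B|}{n}\big(2^{n-3}-O(2^{n/2})\big)=(1-o(1))\,n2^{n-5}$$
tests in Proposition 3. ∎

### A.5 Corollaries

*Proof of Corollary 1.* Given a model of a class, choose a maximal irredundant sequence among the tests that hold in it. The tests that hold are then exactly those implied by this sequence within the class. So if irredundant sequences have length at most $\rho\le N$, the class has at most $\sum_{j\le\rho}\binom Nj\le(eN/\rho)^\rho$ models.

By Proposition 1, this is $2^{O(2^n\log n)}$ for $\mathsf P_{\rm fin}$ and $2^{O(n2^n\log n)}$ for $\mathsf{GA}$. The class $\mathsf P$ has at least $2^{\operatorname{df}(\mathsf P)}$ models, which proves part 1.

Every gaussoid is a Graphoid, so it remains to bound the number of gaussoids from below. Each gaussoid axiom has two premises in a common cube (Boege and Kahle, 2020, (G1)–(G4)). So any set with at most one test per cube is a gaussoid. A test shares a cube with at most $5(n-2)$ others. We can therefore choose $k=\lfloor N/(10n)\rfloor$ tests one by one, with at least $N/2$ options each time. This yields at least $(N/2)^k/k!\ge(5n)^k=2^{\Omega(n2^n\log n)}$ gaussoids. ∎

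*Proof of Corollary 2.* Only the empty graph agrees with $L$, so every further independence is GM-redundant. Take the set $F$ constructed for Graphoids in Section A.2, and delete its $O(n^3)$ tests of order at most one. Then $L\cup F$ contains no pair (C) or (I), so it is free for $\mathsf{GA}$. This proves the first claim. In any ordering of $F$, the independences that are not redundant for $\mathsf P_{\rm fin}$ given their predecessors form an irredundant sequence. By Proposition 1 there are fewer than $2^n$ of them. ∎

### A.6 Spanning trees

Let $T\neq T'$ be spanning trees. Some edge $xy$ of $T$ is missing in $T'$, and so some node $z$ separates $x$ from $y$ in $T'$. The trees then disagree on all $2^{n-3}$ tests $(x,y|C)$ with $z\in C$. We name $x$ and $y$ so that $z$ lies on the side of $y$ in $T-xy$.

*Proof of Proposition 4.* The upper bound is Proposition 1 with $k=1$. For freeness, let $S$ be a three-element set, and take $\pm1$ variables with probabilities proportional to $1+\frac12\prod_{v\in S}X_v$. The tests with support $S$ fail, and every other triple of variables is uniform. So Lemma 1 applies.

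Let $T,T',x,y,z$ be as above, and let $w$ be any other node. We claim that the trees disagree on at least one of
$$(w,x|z),\qquad(w,y|z),\qquad(w,x|y).\tag{4}$$
The first two tests have the same outcome in $T$, where $x$ and $y$ are adjacent. At least one of them holds in $T'$, where $z$ separates $x$ from $y$. So if the trees agree on both, then both hold in both trees. In $T$, the node $w$ then lies on the side of $y$, so the third test holds. In $T'$, the nodes $w,x,y$ lie in three different components of $T'-z$, so the third test fails. This proves the claim.

Choose the test on each three-element support independently and uniformly. For a fixed ordered triple $(x,y,z)$, the number of $w$ for which all three tests in (4) are chosen is binomial with parameters $n-3$ and $1/27$. By Hoeffding's inequality and a union bound over fewer than $n^3$ triples, with positive probability all these numbers are at least $n/27-O(\sqrt{n\log n})$. Different $w$ contribute different tests, so $d(F)$ is at least as large. ∎

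*Proof of Theorem 2.* For the upper bound, let $v_1,\dots,v_n$ be a uniformly random ordering of $V$. Let $T$ be the path in this order, and let $T'$ be the path with $v_1$ and $v_2$ exchanged. The two paths disagree on a test $(a,b|C)$ exactly if all of the following hold:

- one of $v_1,v_2$ belongs to $\{a,b\}$;
- the other belongs to $C$;
- the remaining node of $\{a,b\}$ precedes the rest of $C$.

For $|C|=0$ this is impossible. For $|C|=k\ge1$ it has probability
$$4\cdot\frac k{n(n-1)}\cdot\frac1k=\frac4{n(n-1)}.$$
Hence $d(F)\le4|F|/(n(n-1))$ for every $F$, and $|F|<2^n$ if $F$ is free for $\mathsf P_{\rm fin}$.

For the lower bound, let $F$ contain one test on each non-empty support whose size is divisible by three. We first show that every such $F$ is free. Fix one of these supports $S$, of size $s$. Let $Y\in\{\pm1\}^V$ be uniform subject to $\prod_{v\in S}Y_v=1$. Over the field with $2^n$ elements, draw a uniform polynomial $f$ of degree at most $s$ whose constant term encodes $Y$. Fix distinct non-zero field elements $p_v$, and put $X_v=(Y_v,f(p_v))$.

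As in Shamir's scheme, any $s$ of the values $f(p_v)$ are jointly uniform and independent of $Y$, while any $s+1$ determine $f$ and hence all variables. So a test whose support has size at most $s$ has the same outcome as for $Y$, and it fails only if its support is $S$. Every other test of $F$ has order at least $s+1$, and so it holds. Thus $X$ is a discrete witness, and $F$ is free by Lemma 1.

Now choose the test on each of these supports independently and uniformly. For fixed distinct $x,y,z$, the number of chosen tests $(x,y|C)$ with $z\in C$ is a sum of independent indicators with mean
$$\sum_{3\mid s,\ s\ge3}\binom{n-3}{s-3}\Big/\binom s2=(1+o(1))\,\frac{2^{n-3}}3\cdot\frac8{n^2}.$$
Here we used that these binomial coefficients sum to $2^{n-3}/3+O(1)$, and that the terms with $|s-n/2|>n^{2/3}$ are negligible. By the Chernoff bound and a union bound over all triples, some choice makes every one of these numbers at least $(1/3-o(1))\,2^n/n^2$. By the observation at the start of this subsection, this is a lower bound on $d(F)$. ∎
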